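\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{Model-Based Event-Triggered Control without Acknowledgements or a Bound on Successive Dropouts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies an uncertain linear system whose state is sent to a model-based controller over a delay-free lossy network without acknowledgements. Garcia and Antsaklis obtained asymptotic stability and a positive minimum inter-event time when the number of successive dropouts is bounded. We keep their controller and change the triggering rule. This gives global exponential stability and a minimum inter-event time independent of the initial state whenever the received packets have positive lower density, however small. The sensor knows neither the density nor the true system matrices. On an open set of systems and models the density condition is also necessary, even with acknowledgements. If a quadratic Lyapunov function of the ideal closed loop is known, one exponential bound holds, without Zeno behavior, for all loss sequences with infinitely many receptions. This last result extends to a class of nonlinear systems with a known Lyapunov function.
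\end{abstract}

\section{Introduction}

An event-triggered sensor saves network resources by transmitting only when a condition on the state calls for an update \cite{Tabuada07}. A model of the system at the controller node can lengthen the intervals between updates \cite{Garcia13}. Packet dropouts complicate this arrangement. The controller cannot tell a lost packet from silence, and without acknowledgement (ACK) messages the sensor does not know which measurement the controller is using.

Much of the literature assumes a Maximum Allowable Number of Successive Dropouts (MANSD); see \cite{WangLemmon11,Linsenmayer19,Hertneck19}. This assumption fails almost surely for independent losses of any positive probability.

Unbounded bursts have been treated under other restrictions. Reference \cite{Tallapragada18} considers discrete-time systems with Bernoulli losses and ACK messages. In \cite{Quevedo14} no ACK is used, and stability follows from an inequality between the loss probability and the open-loop growth. Cetinkaya, Ishii, and Hayakawa \cite{Cetinkaya17} allow random and malicious losses. Their conditions restrict the loss ratio, and the plant detects a failure from the missing control input. Reference \cite{DePersis15} restricts the frequency and duration of outages, and \cite{DoS26} adapts the sampling to estimates of these quantities obtained from observed attacks.

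The closest works are \cite{Dolk17} and \cite{GA20}. Dolk and Heemels \cite{Dolk17} give a triggering mechanism without ACK messages whose design depends on a known MANSD. Garcia and Antsaklis \cite[Theorem 2]{GA20} consider uncertain linear systems and a simpler, exponentially decaying error threshold. Assuming a finite MANSD, they obtain asymptotic stability and a positive lower bound on the inter-event times, which depends on the initial state.

In this paper we determine which loss sequences permit these two conclusions for the whole class of systems in \cite{GA20}: they are those in which the received packets have positive lower density. A single rule, with no ACK messages and no channel information, handles all such sequences and gives global exponential stability with a minimum inter-event time independent of the initial state. The rule has to be changed, since for a scalar example the rule of \cite{GA20} has no positive minimum inter-event time once the bursts are unbounded. When a quadratic Lyapunov function is known, infinitely many receptions suffice to exclude Zeno behavior and to give an exponential bound that does not depend on the losses. We know of no earlier result without ACK messages under either loss condition.

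Losses are counted per packet, as in the MANSD assumption. Our minimum inter-event time decreases as the losses become heavier, which is why no critical loss ratio appears, in contrast to the discrete-time results above. Outages that erase everything sent during a time interval are not covered.

Three ingredients of the design have precedents. Comparing a Lyapunov function with a decaying exponential is a standard trigger for reliable networks \cite{Mazo10,Ong21}. Enlarging a threshold when it is reached resembles zooming out in quantized control \cite{Brockett00}. Searching through a dense set of candidates comes from universal adaptive control \cite{Martensson85}. The new element is to make each enlargement an integrable function of the sensor's own transmission rate, and to drive the search by the same rate.

Section~\ref{sec:problem} describes the system and the rule. Section~\ref{sec:loss} gives estimates that hold for every loss sequence. The stability theorems and their converses are in Section~\ref{sec:results}. Examples follow in Section~\ref{sec:examples} and conclusions in Section~\ref{sec:conclusions}.

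\section{Problem Statement}\label{sec:problem}

The system and the controller are those of \cite{GA20}. The system is
\begin{align}
\dot x(t)=Ax(t)+Bu(t),\qquad u(t)=Kx_c(t), \label{eq:plant}
\end{align}
where $x\in\mathbb R^n$, $u\in\mathbb R^m$, and $A,B$ are uncertain. The sensor measures $x$ continuously and sends $x(t_i)$ at times $0=t_0<t_1<\cdots$. We set $\gamma_i=1$ if packet $i$ is received and $\gamma_i=0$ if it is lost. With nominal matrices $\hat A,\hat B$ and $H=\hat A+\hat BK$, the controller runs the model
\begin{align}
\dot x_c(t)=Hx_c(t),\qquad x_c(t_i)=x(t_i)\ \text{ if }\gamma_i=1. \label{eq:model}
\end{align}
Until the first reception, $x_c=0$. As in \cite{GA20}, we assume throughout that
\begin{align}
\|e^{(A+BK)t}\|\le ce^{-\bar\alpha t},\qquad t\ge0, \label{eq:hurwitz}
\end{align}
for some $c,\bar\alpha>0$. The stability results require nothing else of $A$ or $H$. In particular, $H=0$, the zero-order hold, is allowed.

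For a loss sequence $(\gamma_i)_{i\ge0}$ define
\begin{align}
S_i=\sum_{l<i}\gamma_l,\qquad \rho_i=\frac{1+S_i}{1+i},\qquad \rho=\inf_{i\ge0}\rho_i . \label{eq:rho}
\end{align}
Then $\rho>0$ if and only if $\liminf_i S_i/i>0$, that is, if and only if the received packets have positive lower density. If the MANSD is $M-1$, then $S_i\ge\lfloor i/M\rfloor$ and hence $\rho\ge1/M$. By the ergodic theorem, $\rho>0$ almost surely for every stationary ergodic sequence with positive reception probability. Our stability results hold for each sequence separately, so the losses may also be chosen by an adversary who observes the state.

The rule of \cite{GA20} is
\begin{align}
t_{i+1}=\inf\{t>t_i:\|x_s(t)-x(t)\|>\beta e^{-\alpha t}\}, \label{eq:old}
\end{align}
where $x_s(t)=e^{H(t-t_i)}x(t_i)$, $\beta>0$, and $0<\alpha<\bar\alpha$.

To define our rule, choose $\alpha,T>0$ and a nonincreasing function $\psi:(0,\infty)\to(0,1]$ such that
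\begin{align}
\epsilon:=\int_0^\infty\psi(r)\,dr<\infty,\qquad \mu:=\alpha+\epsilon<\bar\alpha. \label{eq:param}
\end{align}
Since $\psi$ can be scaled down, every $\alpha<\bar\alpha$ is available. Choose also a list of symmetric matrices $P_1,P_2,\ldots\succeq I$, and write $\|x\|_P=(x^\top Px)^{1/2}$. At time $t_i$ the sensor computes its average transmission rate and a step size,
\begin{align}
r_i=\frac{1+i}{T+t_i},\qquad \sigma_i=\psi(r_i). \label{eq:rate}
\end{align}
It selects the matrix $Q_i=P_{j_i}$, where
\begin{align}
j_i=\min\Big\{j\ge1:\max_{l\le i}r_l\le R_j\Big\},\qquad R_j=\frac{j!}{T}. \label{eq:stage}
\end{align}
The next event occurs at
\begin{align}
t_{i+1}=\min\big\{t>t_i:\ &\|x(t)\|_{Q_i}\nonumber\\
&\ge e^{\sigma_i-\mu(t-t_i)}\|x(t_i)\|_{Q_i}\big\}, \label{eq:rule}
\end{align}
with $\min\emptyset=\infty$. If $x(0)=0$, the state remains zero and no further packet is sent; we leave this case aside. Otherwise, by induction, $x(t_i)\ne0$ and $t_{i+1}>t_i$ at every event. The rule uses only the state, a clock, and a count of the packets sent.

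We call $P\succeq I$ \emph{admissible} if
\begin{align}
(A+BK)^\top P+P(A+BK)+2\mu P\prec0. \label{eq:lmi}
\end{align}
Two lists will be used. The \emph{universal list} contains every symmetric rational matrix $P\succeq I$ infinitely often, and it depends only on $n$. Since $A+BK+\mu I$ is Hurwitz, the solutions $P\succ I$ of \eqref{eq:lmi} form a nonempty open set of symmetric matrices. The universal list therefore contains an admissible matrix. The \emph{constant list} $P_j\equiv P$ is used when an admissible $P$ is known, for example a common Lyapunov matrix for the uncertainty set.

\section{Packet Dropouts Analysis}\label{sec:loss}

The three propositions of this section hold for every loss sequence. In their proofs we write $z(t)=e^{\mu t}x(t)$ and $v_i=\|z(t_i)\|_{Q_i}$. Let $\chi_j=\|P_j\|^{1/2}$ and $C_j=\chi_1\cdots\chi_j$, so that $\|x\|\le\|x\|_{P_j}\le\chi_j\|x\|$.

Every event raises the threshold. The first result shows that these increases cost at most $\epsilon$ in the decay rate, however many packets are sent.

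\begin{proposition}\label{prop:envelope}
For $t\in[t_i,t_{i+1})$,
\begin{align}
\|x(t)\|\le C_{j_i}e^{\epsilon T}e^{-\alpha t}\|x(0)\|. \label{eq:env}
\end{align}
For the constant list,
\begin{align}
\|x(t)\|_P\le e^{\epsilon T}e^{-\alpha t}\|x(0)\|_P. \label{eq:envP}
\end{align}
\end{proposition}
\textit{Proof.}
For $l\le i$ we have $r_l\ge(1+l)/(T+t_i)$. Since $\psi$ is nonincreasing,
\begin{align}
\sum_{l=0}^i\sigma_l\le\sum_{k=1}^\infty\psi\Big(\frac{k}{T+t_i}\Big)\le\epsilon(T+t_i). \label{eq:sum}
\end{align}
By \eqref{eq:rule},
\begin{align}
\|z(t)\|_{Q_l}\le e^{\sigma_l}v_l,\qquad t_l\le t\le t_{l+1}, \label{eq:level}
\end{align}
with equality at $t_{l+1}$ when that time is finite. If $Q_{l+1}=Q_l$, then $v_{l+1}=e^{\sigma_l}v_l$. Otherwise $j_{l+1}>j_l$, and comparing the two norms gives
\begin{align}
\chi_{j_l}^{-1}e^{\sigma_l}v_l\le v_{l+1}\le\chi_{j_{l+1}}e^{\sigma_l}v_l. \label{eq:switch}
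\end{align}
The index $j_l$ starts at $1$ and never decreases, and $v_0\le\chi_1\|x(0)\|$. Each factor $\chi_j$ thus occurs at most once when the upper bound is iterated, and
\[
e^{\sigma_i}v_i\le C_{j_i}e^{\sigma_0+\cdots+\sigma_i}\|x(0)\|.
\]
Together with \eqref{eq:sum}, \eqref{eq:level}, and $\mu=\alpha+\epsilon$, this proves \eqref{eq:env}. For the constant list, $e^{\sigma_i}v_i=e^{\sigma_0+\cdots+\sigma_i}\|x(0)\|_P$, which gives \eqref{eq:envP}. $\square$

Next we show that a reception is followed by a silent interval of fixed length, although the sensor is never told of it. Define
\[
\Gamma=\begin{bmatrix}A&BK\\0&H\end{bmatrix},\qquad
G(s)=\begin{bmatrix}I&0\end{bmatrix}e^{\Gamma s}\begin{bmatrix}I\\I\end{bmatrix}.
\]
From a reception at time $t^*$ until the next reception, $x(t)=G(t-t^*)x(t^*)$.

\begin{proposition}\label{prop:silence}
Let $P$ be admissible. There exists $h>0$ such that
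\begin{align}
e^{2\mu s}G(s)^\top PG(s)\preceq P,\qquad 0\le s\le h. \label{eq:h}
\end{align}
For any such $h$, if $\gamma_i=1$ and $Q_i=P$, then $t_{i+1}-t_i\ge h$.
\end{proposition}
\textit{Proof.}
We have $G(0)=I$ and $G'(0)=A+BK$. The left side of \eqref{eq:h} therefore equals $P$ at $s=0$, and by \eqref{eq:lmi} its derivative is negative definite near $0$. This gives $h$. If $\gamma_i=1$, $Q_i=P$, and $t_{i+1}\le t_i+h$, then \eqref{eq:h} gives $\|z(t_{i+1})\|_P\le v_i<e^{\sigma_i}v_i$. This contradicts \eqref{eq:rule}. $\square$

After a lost packet, the inter-event time is still at least proportional to the step size.

\begin{proposition}\label{prop:gap}
There exists $L>0$, depending only on $\Gamma$ and $\mu$, such that
\begin{align}
t_{i+1}-t_i\ge\frac{\sigma_i}{2LC_{j_i}^2}. \label{eq:gap}
\end{align}
For the constant list, $C_{j_i}^2$ can be replaced by $\|P\|^{1/2}$.
\end{proposition}
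\textit{Proof.} See Appendix A. $\square$

\section{Stability and Minimum Inter-event Time}\label{sec:results}

We begin with the main result, in which the sensor knows only a lower bound on $\bar\alpha$. The quantities $P$, $h$, and $J$ in the statement are used in the analysis and are not needed to run the rule.

\begin{theorem}\label{th:main}
Let the events in \eqref{eq:plant}--\eqref{eq:model} be generated by \eqref{eq:param}--\eqref{eq:rule} with the universal list, and assume $\rho>0$. Fix an admissible matrix $P$ of the list and $h>0$ satisfying \eqref{eq:h}. Let $J$ be any integer such that
\begin{align}
P_J=P,\qquad J\ge\frac2\rho,\qquad R_J\ge\frac1{\rho h}. \label{eq:J}
\end{align}
Then, for every $x(0)$, every $t\ge0$, and every event $t_i$,
\begin{align}
\|x(t)\|&\le C_Je^{\epsilon T}e^{-\alpha t}\|x(0)\|, \label{eq:ges}\\
t_{i+1}-t_i&\ge\frac{\psi(R_J)}{2LC_J^2}>0. \label{eq:miet}
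\end{align}
\end{theorem}
\textit{Proof.}
An integer $J$ exists because $P$ occurs infinitely often in the list, and $J\ge2$ because $\rho\le1$. We claim that $r_i\le R_J$ at every event.

Suppose not, and let $i$ be the first index with $r_i>R_J$. Let $k\le i$ be the first index with $r_k>R_{J-1}$. Since $r_0=R_1\le R_{J-1}$, we have $k\ge1$. From $r_{k-1}\le R_{J-1}$ and $2R_{J-1}=2R_J/J\le\rho R_J$ we obtain
\begin{align}
1+k\le2k\le2R_{J-1}(T+t_{k-1})\le\rho R_J(T+t_k). \label{eq:before}
\end{align}
For $k\le l<i$, definition \eqref{eq:stage} gives $j_l=J$, so $Q_l=P$. By Proposition~\ref{prop:silence},
\begin{align}
S_i-S_k\le\frac{t_i-t_k}{h}\le\rho R_J(t_i-t_k). \label{eq:after}
\end{align}
Adding \eqref{eq:before} and \eqref{eq:after} and using $S_k\le k$, we find
\[
\rho(1+i)\le1+S_i\le\rho R_J(T+t_i).
\]
Thus $r_i\le R_J$, a contradiction.

It follows that $j_i\le J$ and $\sigma_i\ge\psi(R_J)$ at every event. Proposition~\ref{prop:gap} gives \eqref{eq:miet}. The intervals $[t_i,t_{i+1})$ then cover $[0,\infty)$, and Proposition~\ref{prop:envelope} gives \eqref{eq:ges}. $\square$

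With a known admissible matrix, the receptions may be arbitrarily sparse, and the state bound no longer depends on them.

\begin{theorem}\label{th:known}
Let the events in \eqref{eq:plant}--\eqref{eq:model} be generated by \eqref{eq:param}--\eqref{eq:rule} with the constant list, where $P$ is admissible, and let $h>0$ satisfy \eqref{eq:h}. Assume that $\gamma_i=1$ for infinitely many $i$. Then there is no Zeno behavior and \eqref{eq:envP} holds for all $t\ge0$. Moreover, $t_i\ge hS_i$ and
\begin{align}
t_{i+1}-t_i\ge\frac{1}{2L\|P\|^{1/2}}\,\psi\Big(\frac{1}{\rho_i\min\{T,h\}}\Big). \label{eq:mietP}
\end{align}
In particular, the minimum inter-event time is positive if $\rho>0$.
\end{theorem}
\textit{Proof.}
Proposition~\ref{prop:silence} applies to every reception, so $t_i\ge hS_i$. Since $S_i\to\infty$, the events cannot accumulate, and \eqref{eq:envP} holds on $[0,\infty)$. Finally,
\[
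r_i\le\frac{1+i}{T+hS_i}\le\frac{1}{\rho_i\min\{T,h\}},
\]
and Proposition~\ref{prop:gap} gives \eqref{eq:mietP}. $\square$

For instance, if $\epsilon T\le1$ we may take
\[
\psi(r)=\frac{\epsilon T}{(e+Tr)\ln^2(e+Tr)}.
\]
The minimum inter-event time is then at least a constant times $\rho/\ln^2(e/\rho)$.

We now turn to necessity. No density condition can be necessary for every system, since one reception stabilizes a system whose model is exact. We therefore consider the condition
\begin{align}
\|G(s)v\|\ge c_0e^{\nu s}\|v\|,\qquad s\ge0,\ v\in\mathbb R^n, \label{eq:expand}
\end{align}
for some $c_0\in(0,1]$ and $\nu>0$. Section~\ref{sec:examples} shows that in every dimension there is a nonempty open set of systems and models for which \eqref{eq:hurwitz} and \eqref{eq:expand} hold and $-A$ is Hurwitz.

For a given system, call a rule \emph{causal} if $t_i$ is determined by $x(0)$ and $\gamma_0,\ldots,\gamma_{i-1}$. This includes rules that use ACK messages and the true matrices $A,B$.

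\begin{theorem}\label{th:converse}
Consider \eqref{eq:plant}--\eqref{eq:model}.

(a) Assume that $-A$ is Hurwitz, that \eqref{eq:expand} holds, and that $x(0)\ne0$. Take any transmission times without Zeno behavior. If only finitely many packets are received, then $x$ is unbounded. If $\rho=0$ and the inter-event times have a positive lower bound, then $x$ is also unbounded.

(b) Assume that $A$ is not Hurwitz, that $0<\alpha<\bar\alpha$, and that $\phi:(0,1]\to(0,\infty)$ is nondecreasing. There exist a causal rule and constants $C,c'>0$ such that
\begin{align}
\|x(t)\|\le Ce^{-\alpha t}\|x(0)\|,\qquad t_{i+1}-t_i\ge c'\phi(\rho) \label{eq:spec}
\end{align}
for all initial states and all loss sequences with $\rho>0$, if and only if
\begin{align}
\sum_{k=1}^\infty\phi(1/k)<\infty. \label{eq:series}
\end{align}
When \eqref{eq:series} holds, the rule of Theorem~\ref{th:known} achieves \eqref{eq:spec} for suitable $T$ and $\psi$.
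\end{theorem}
\textit{Proof.}
(a) If nothing is received, $x(t)=e^{At}x(0)$ is unbounded. Otherwise let $t^*$ be the first reception time, so $x(t^*)=e^{At^*}x(0)\ne0$. If there are $k$ receptions in $[t^*,t)$, then $k$ applications of \eqref{eq:expand} give
\begin{align}
\|x(t)\|\ge c_0^ke^{\nu(t-t^*)}\|x(t^*)\|. \label{eq:growth}
\end{align}
This settles the case of finitely many receptions. In the remaining case there are infinitely many events, $t_i\ge i\tau$ for some $\tau>0$, and $S_i/i\to0$ along a subsequence. Along it $c_0^{S_i}e^{\nu\tau i}\to\infty$, so \eqref{eq:growth} with $t=t_i$ and $k=S_i$ shows that $x$ is unbounded.

(b) Suppose that \eqref{eq:spec} holds, and choose $t'>0$ with $Ce^{-\alpha t'}<1$. Since $A$ is not Hurwitz, there is a unit vector $x(0)$ with $\|e^{At'}x(0)\|\ge1$. Consider the sequence in which exactly the first $k\ge1$ packets are lost. It has $\rho=1/(k+1)$, and $x(t)=e^{At}x(0)$ up to time $t_k$. Hence
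\[
t_k<t',\qquad t_k-t_{k-1}\ge c'\phi\Big(\frac1{k+1}\Big).
\]
By causality, $t_0,\ldots,t_k$ do not change when the initial burst is made longer. We can therefore sum over $k$ and obtain $c'\sum_{k\ge1}\phi(1/(k+1))\le t'$.

Conversely, assume \eqref{eq:series}. Fix $\epsilon\in(0,\bar\alpha-\alpha)$, an admissible $P$ for $\mu=\alpha+\epsilon$, and $h$ as in \eqref{eq:h}. The function $\varphi(y)=\phi(\min\{1,1/y\})$ is nonincreasing on $(0,\infty)$. Its integral $\Phi$ is finite by \eqref{eq:series}, and $\Phi\ge\phi(1)$. Take
\[
T=\min\{h,1/\epsilon\},\qquad \psi(r)=\epsilon T\varphi(Tr)/\Phi .
\]
Then $0<\psi\le1$, \eqref{eq:param} holds, and $\psi(1/(\rho_iT))\ge\epsilon T\phi(\rho)/\Phi$. Theorem~\ref{th:known} now gives \eqref{eq:spec}. $\square$

Part (a) applies even if the whole loss sequence is known in advance. Thus, for the controller \eqref{eq:model}, the loss conditions of Theorems~\ref{th:main} and \ref{th:known} cannot be weakened. By part (b), when $A$ is not Hurwitz and the state bound must not depend on the losses, a minimum inter-event time of order $\rho/\ln^p(e/\rho)$, with $p\ge0$, can be guaranteed exactly when $p>1$. ACK messages do not change this threshold.

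The argument of Theorem~\ref{th:known} also applies to nonlinear systems, and a floor on the threshold accommodates disturbances. Replace \eqref{eq:plant}--\eqref{eq:hurwitz} by
\begin{align}
\dot x=f(x,x_c)+w(t),\qquad \dot x_c=\hat f(x_c), \label{eq:nl}
\end{align}
with the same initialization and updates of $x_c$. Here $w$ is measurable, and $f,\hat f$ are locally Lipschitz and vanish at the origin. Suppose that the sensor knows a locally Lipschitz function $V$, of class $C^1$ away from the origin, such that $V(0)=0$, $V(x)\ge\|x\|$, and, for $x\ne0$,
\begin{align}
\nabla V(x)^\top f(x,x)&\le-\bar\alpha V(x),\nonumber\\
\nabla V(x)^\top\hat f(x)&\le-\mu V(x). \label{eq:V}
\end{align}
The parameters still satisfy \eqref{eq:param}. Given $d\ge0$, put $v_i=\max\{V(x(t_i)),d\}$, and let $t_{i+1}$ be the first time $t>t_i$ at which $V(x(t))$ reaches
\begin{align}
\theta(t)=\max\{e^{\sigma_i-\mu(t-t_i)}v_i,\ d\}. \label{eq:nlrule}
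\end{align}
Again $\sigma_i=\psi(r_i)$. For $d=0$ the rate $r_i$ is given by \eqref{eq:rate}, and for $d>0$ we use
\begin{align}
r_i=\max_{0\le l\le i}\frac{1+i-l}{T+t_i-t_l}. \label{eq:window}
\end{align}

\begin{theorem}\label{th:nl}
Consider \eqref{eq:nl}--\eqref{eq:window}. For every $\bar v>0$ there exist $h,c_1,c_2>0$ with the following property. Let $V(x(0))\le\bar v$, $0\le d\le\bar v$, and $\|w(t)\|\le c_1d$ for all $t$, and assume that $\gamma_i=1$ for infinitely many $i$. Then the solution exists for all $t\ge0$, there is no Zeno behavior, and
\begin{align}
V(x(t))\le e^{\epsilon T}\max\{e^{-\alpha t}V(x(0)),\,d\}. \label{eq:nlbound}
\end{align}
If $d=0$ and $\rho>0$, the inter-event times are at least $c_2\psi(1/(\rho\min\{T,h\}))$. If $d>0$ and the MANSD is $M-1$, which the sensor need not know, they are at least $c_2\psi(M/\min\{T,h\})$.
\end{theorem}
\textit{Proof.} See Appendix B. $\square$

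\section{Examples}\label{sec:examples}

Let $b>1$ and consider
\begin{align}
A=\hat A=B=I,\qquad \hat B=bI,\qquad K=-2I. \label{eq:ex}
\end{align}
The model overestimates the input gain, possibly by a very small amount. We have $\bar\alpha=1$, $H=(1-2b)I$, and $G(s)=g(s)I$, where
\[
g(s)=\lambda e^s+(1-\lambda)e^{(1-2b)s},\qquad \lambda=1-1/b.
\]

We first verify \eqref{eq:expand} near \eqref{eq:ex}. For any system,
\[
e^{-As}G(s)=I+\int_0^se^{-A\tau}BKe^{H\tau}d\tau .
\]
In a neighborhood of \eqref{eq:ex} the integrand is bounded by a fixed decaying exponential. The right side is therefore continuous in the matrices, uniformly in $s\ge0$. At \eqref{eq:ex} its singular values are at least $\lambda$. For all nearby matrices they are at least $\lambda/2$, and also $\|A-I\|\le1/2$. Hence $\|G(s)v\|\ge(\lambda/2)e^{s/2}\|v\|$, and Theorem~\ref{th:converse}(a) applies on this neighborhood.

From now on let $n=1$ and $x(0)>0$, so that $x(t)>0$ for all $t$. The next result shows that the MANSD assumption cannot be removed from \cite[Theorem 2]{GA20} if its rule is kept.

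\begin{proposition}\label{prop:old}
Let the events for \eqref{eq:ex} be generated by \eqref{eq:old}, with any $\alpha,\beta>0$. If the loss sequence has infinitely many receptions and arbitrarily long bursts of dropouts, then $\inf_i(t_{i+1}-t_i)=0$.
\end{proposition}
\textit{Proof.}
Let $t^*\le t_i$ be the latest reception time. Substituting $x(t)=g(t-t^*)x(t^*)$ gives, until the next event,
\begin{align}
(x-x_s)(t_i+s)=\lambda x(t^*)e^{t_i-t^*}(e^s-e^{Hs}). \label{eq:olderr}
\end{align}
Before the first reception the same formula holds with $t^*=0$ and with $1$ in place of $\lambda$. The right side is nonnegative and unbounded in $s$, so every event has a successor. Since $x_s>0$, we also have $x(t_i)\ge\beta e^{-\alpha t_i}$ for $i\ge1$.

Now let $t^*>0$ and $s=t_{i+1}-t_i$. Then \eqref{eq:olderr} equals $\beta e^{-\alpha t_{i+1}}\le x(t^*)$. Since $e^s-e^{Hs}\ge s$, it follows that $\lambda se^{t_i-t^*}\le1$. If all inter-event times were at least $\tau>0$, a burst of $k$ dropouts after $t^*$ would give $\lambda\tau e^{k\tau}\le1$. The bursts would then be bounded. $\square$

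In particular, under independent losses of any probability in $(0,1)$, rule \eqref{eq:old} almost surely has no positive minimum inter-event time. Rule \eqref{eq:rule} with $P=1$ almost surely has one, and it gives $|x(t)|\le e^{\epsilon T}e^{-\alpha t}|x(0)|$.

Finally, we compare the number of packets sent with the least possible. The function $\ln g$ is strictly convex, with $g(0)=1$ and $g'(0)=-1$. Thus $s^{-1}\ln g(s)$ increases strictly and continuously from $-1$ to $1$. For $0<\alpha<1$ let $h_\alpha$ be the point where it equals $-\alpha$. Condition \eqref{eq:h} holds with $h=h_{\alpha+\epsilon}$. If $S_i/i\to q>0$, Theorem~\ref{th:known} gives
\[
\limsup_{i\to\infty}\frac{i}{t_i}\le\frac{1}{qh_{\alpha+\epsilon}}.
\]

For the same loss sequence, take any schedule without Zeno behavior such that $x(t)=O(e^{-\alpha t})$. By Theorem~\ref{th:converse}(a) it has infinitely many reception times $\tau_0<\tau_1<\cdots$. With $s_k=(\tau_k-\tau_0)/k$, Jensen's inequality gives
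\[
k\ln g(s_k)\le\ln\frac{x(\tau_k)}{x(\tau_0)}\le-\alpha ks_k+O(1).
\]
Dividing by $ks_k\to\infty$ shows that $\limsup_ks_k\le h_\alpha$. Since $t_i\le\tau_{S_i}$,
\[
\liminf_{i\to\infty}\frac{i}{t_i}\ge\frac{1}{qh_\alpha}.
\]
The two bounds meet as $\epsilon\to0$. In this example, the asymptotic transmission rate of our rule is therefore arbitrarily close to the best achievable with ACK messages, or even with advance knowledge of the losses.

\section{Conclusions}\label{sec:conclusions}

For the model-based controller of \cite{GA20}, positive lower density of the received packets suffices for exponential stability with a positive minimum inter-event time, without ACK messages. On an open set of systems and models it is also necessary. With a known Lyapunov function, infinitely many receptions suffice for a fixed exponential bound and the absence of Zeno behavior. The results assume exact state measurements and no delay. Under persistent disturbances, we proved a positive minimum inter-event time only for bounded bursts.

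\section*{Appendix A}

\textit{Proof of Proposition~\ref{prop:gap}.}
We first find $L$ such that, at every time $t$ between events,
\begin{align}
\|\dot z(t)\|\le L\max_{0\le s\le t}\|z(s)\|. \label{eq:deriv}
\end{align}
A direct bound on $x_c$ is not available, because $H$ is arbitrary. Put $E=[I\ \ 0]$, $\Gamma_\mu=\Gamma+\mu I$, and $\xi(t)=e^{\mu t}[x(t)^\top\ x_c(t)^\top]^\top$. Let $t^*$ be the latest reception time before $t$, or $0$ if there is none. On $[t^*,t]$ we have $\dot\xi=\Gamma_\mu\xi$ and $z=E\xi$. Also $\|\xi(t^*)\|\le\sqrt2\|z(t^*)\|$. If $t-t^*\le1$, then \eqref{eq:deriv} holds with the constant $L_0=\sqrt2\|\Gamma_\mu\|e^{\|\Gamma_\mu\|}$.

For $t-t^*>1$, consider the seminorm
\[
N(\eta)=\max_{0\le s\le1}\|Ee^{-\Gamma_\mu s}\eta\|,\qquad \eta\in\mathbb R^{2n}.
\]
If $N(\eta)=0$, differentiation at $s=0$ gives $E\Gamma_\mu\eta=0$. Thus $E\Gamma_\mu$ induces a linear map on the finite-dimensional normed space $\mathbb R^{2n}/\ker N$. It follows that $\|E\Gamma_\mu\eta\|\le L_1N(\eta)$ for some $L_1$. Since $\dot z(t)=E\Gamma_\mu\xi(t)$ and $N(\xi(t))=\max_{t-1\le s\le t}\|z(s)\|$, inequality \eqref{eq:deriv} holds in both cases with $L=\max\{1,L_0,L_1\}$.

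Now suppose $t_{i+1}<\infty$. Iterating the lower bound in \eqref{eq:switch}, and using $v_{l+1}=e^{\sigma_l}v_l$ when the matrix does not change, gives $e^{\sigma_l}v_l\le C_{j_i}v_i$ for $l<i$. By \eqref{eq:level},
\begin{align}
\max_{0\le s\le t_{i+1}}\|z(s)\|\le C_{j_i}e^{\sigma_i}v_i. \label{eq:past}
\end{align}
Consequently,
\begin{align*}
(e^{\sigma_i}-1)v_i&\le\|z(t_{i+1})-z(t_i)\|_{Q_i}\\
&\le\chi_{j_i}LC_{j_i}e^{\sigma_i}v_i\,(t_{i+1}-t_i).
\end{align*}
Since $1-e^{-\sigma}\ge\sigma/2$ on $[0,1]$ and $\chi_{j_i}\le C_{j_i}$, we obtain \eqref{eq:gap}. For the constant list, \eqref{eq:past} holds without the factor $C_{j_i}$, and $\chi_{j_i}=\|P\|^{1/2}$. $\square$

\section*{Appendix B}

\textit{Proof of Theorem~\ref{th:nl}.}
If $d=0$ and $x(0)=0$, the state remains zero and no further packet is sent. Otherwise every $v_i$ is positive. Let $\theta$ be given by \eqref{eq:nlrule} on each $[t_i,t_{i+1})$, so that $V(x)\le\theta$ as long as the solution exists.

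Fix $t\in[t_i,t_{i+1})$. Let $l\le i$ be the last index with $v_l=d$, or $l=0$ if there is none. For $l\le k<i$ we have $v_{k+1}=e^{\sigma_k-\mu(t_{k+1}-t_k)}v_k$. For $l\le k\le i$ we have $r_k\ge(1+k-l)/(T+t_i-t_l)$. This follows from \eqref{eq:window} if $d>0$, and from \eqref{eq:rate} if $d=0$, in which case $l=0$. As in \eqref{eq:sum}, $\sum_{k=l}^i\sigma_k\le\epsilon(T+t_i-t_l)$. Therefore
\[
e^{\sigma_i-\mu(t-t_i)}v_i\le e^{\epsilon T}e^{-\alpha(t-t_l)}v_l,
\]
and $\theta(t)$ is at most the right side of \eqref{eq:nlbound}.

The function $e^{\mu t}\theta(t)$ is nondecreasing. By \eqref{eq:V}, $e^{\mu t}V(x_c(t))$ is nonincreasing between receptions. Since $x_c=0$ before the first reception and $x_c=x$ at each reception, $V(x_c)\le\theta$. Both states thus stay in the ball of radius $e^{\epsilon T}\bar v$, and there is no finite escape.

Let $\ell\ge1$ be a Lipschitz constant of $V$, of $\hat f$, and of $f$ in each argument, on the ball of twice that radius. Put $\kappa=\bar\alpha-\mu$ and
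\[
c_1=\min\Big\{1,\frac{\kappa}{4\ell}\Big\},\qquad
h=\min\Big\{\frac{\kappa}{48\ell^3},\frac{\ln2}{\mu}\Big\}.
\]
On $[t_i,t_{i+1})$ we have $\|w\|\le d\le\theta\le3v_i$. Hence $\|\dot x\|\le9\ell v_i$ and $\|\dot x_c\|\le3\ell v_i$ almost everywhere. If $\delta=t_{i+1}-t_i$ is finite, then
\[
e^{\sigma_i-\mu\delta}v_i\le V(x(t_{i+1}))\le(1+9\ell^2\delta)v_i\le e^{9\ell^2\delta}v_i.
\]
Thus $t_{i+1}-t_i\ge c_2\sigma_i$ with $c_2=1/(\mu+9\ell^2)$.

Suppose that $\gamma_i=1$, and let $s=t-t_i\le h$ with $t<t_{i+1}$. Then $\|x_c-x\|\le12\ell v_is$. By \eqref{eq:V}, almost everywhere,
\begin{align*}
\frac{d}{dt}V(x)&\le-\bar\alpha V(x)+12\ell^3v_is+\ell\|w\|\\
&\le-\bar\alpha V(x)+\kappa v_i/2\\
&\le-\bar\alpha V(x)+\kappa v_ie^{-\mu s}.
\end{align*}
This includes the times at which $x=0$, since the derivative of $V(x)$ vanishes there whenever it exists. The function $v_ie^{-\mu s}$ satisfies the last relation with equality, and $V(x(t_i))\le v_i$. By comparison, $V(x(t))\le v_ie^{-\mu s}\le e^{-\sigma_i}\theta(t)$. The threshold is not reached, so $t_{i+1}-t_i\ge h$.

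It follows that $t_i-t_l\ge h(S_i-S_l)$ for all $l\le i$. Since $S_i\to\infty$, there is no Zeno behavior, and \eqref{eq:nlbound} holds for all $t\ge0$. If $d=0$ and $\rho>0$, then $r_i\le1/(\rho\min\{T,h\})$ as in Theorem~\ref{th:known}. If $d>0$ and the MANSD is $M-1$, then $1+S_i-S_l\ge(1+i-l)/M$, so \eqref{eq:window} gives $r_i\le M/\min\{T,h\}$. In both cases the stated bound follows from $t_{i+1}-t_i\ge c_2\psi(r_i)$. $\square$

\begin{thebibliography}{99}

\bibitem{Tabuada07}
P.~Tabuada, ``Event-triggered real-time scheduling of stabilizing control tasks,'' \emph{IEEE Trans. Autom. Control}, vol.~52, no.~9, pp.~1680--1685, 2007.

\bibitem{Garcia13}
E.~Garcia and P.~J. Antsaklis, ``Model-based event-triggered control for systems with quantization and time-varying network delays,'' \emph{IEEE Trans. Autom. Control}, vol.~58, no.~2, pp.~422--434, 2013.

\bibitem{WangLemmon11}
X.~Wang and M.~Lemmon, ``Event-triggering in distributed networked control systems,'' \emph{IEEE Trans. Autom. Control}, vol.~56, no.~3, pp.~586--601, 2011.

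\bibitem{Linsenmayer19}
S.~Linsenmayer, D.~V. Dimarogonas, and F.~Allg\"ower, ``Periodic event-triggered control for networked control systems based on non-monotonic Lyapunov functions,'' \emph{Automatica}, vol.~106, pp.~35--46, 2019.

\bibitem{Hertneck19}
M.~Hertneck, S.~Linsenmayer, and F.~Allg\"ower, ``Nonlinear dynamic periodic event-triggered control with robustness to packet loss based on non-monotonic Lyapunov functions,'' arXiv:1908.11661, 2019.

\bibitem{Tallapragada18}
P.~Tallapragada, M.~Franceschetti, and J.~Cort\'es, ``Event-triggered second-moment stabilization of linear systems under packet drops,'' \emph{IEEE Trans. Autom. Control}, vol.~63, no.~8, pp.~2374--2388, 2018.

\bibitem{Quevedo14}
D.~E. Quevedo, V.~Gupta, W.-J. Ma, and S.~Y\"uksel, ``Stochastic stability of event-triggered anytime control,'' \emph{IEEE Trans. Autom. Control}, vol.~59, no.~12, pp.~3373--3379, 2014.

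\bibitem{Cetinkaya17}
A.~Cetinkaya, H.~Ishii, and T.~Hayakawa, ``Networked control under random and malicious packet losses,'' \emph{IEEE Trans. Autom. Control}, vol.~62, no.~5, pp.~2434--2449, 2017.

\bibitem{DePersis15}
C.~De~Persis and P.~Tesi, ``Input-to-state stabilizing control under denial-of-service,'' \emph{IEEE Trans. Autom. Control}, vol.~60, no.~11, pp.~2930--2944, 2015.

\bibitem{DoS26}
``An adaptive learning control strategy based on observed DoS attack data,'' arXiv:2612.07209, 2026.

\bibitem{Dolk17}
V.~Dolk and M.~Heemels, ``Event-triggered control systems under packet losses,'' \emph{Automatica}, vol.~80, pp.~143--155, 2017.

\bibitem{GA20}
E.~Garcia and P.~J. Antsaklis, ``Model-based event-triggered control over lossy networks,'' arXiv:2007.15181, 2020.

\bibitem{Mazo10}
M.~Mazo, A.~Anta, and P.~Tabuada, ``An ISS self-triggered implementation of linear controllers,'' \emph{Automatica}, vol.~46, no.~8, pp.~1310--1314, 2010.

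\bibitem{Ong21}
P.~Ong and J.~Cort\'es, ``Performance-barrier-based event-triggered control with applications to network systems,'' arXiv:2108.12702, 2021.

\bibitem{Brockett00}
R.~W. Brockett and D.~Liberzon, ``Quantized feedback stabilization of linear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~45, no.~7, pp.~1279--1289, 2000.

\bibitem{Martensson85}
B.~M{\aa}rtensson, ``The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization,'' \emph{Systems \& Control Letters}, vol.~6, no.~2, pp.~87--91, 1985.

\end{thebibliography}
\end{document}
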